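# Transfer-Feasible Partitions for Cellular Flows: Equal Incircles and One Parallelogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cellular flow model of Johnson and Mitra, a polygon is partitioned into convex cells that pass entities to their neighbors, and the shapes of two neighbors decide whether a transfer is feasible. We ask which polygons can be partitioned so that every cell can deliver to every other cell. The model permits only triangles and parallelograms, and a triangulation works exactly when all its incircles are congruent. We prove that the $n$-gons with such a triangulation form a set of dimension exactly $n+3$ in $\mathbb R^{2n}$, so for $n\ge4$ almost no $n$-gon has one. More strongly, every dissection of almost every $n$-gon into triangles uses at least $n-2$ different inradii. In contrast, if one-way transfers are allowed and entities are sufficiently small, then one parallelogram suffices for every simple polygon, and two suffice to stay connected after any one crash. Both numbers are optimal for almost every polygon with at least four sides. No partition with four or more cells stays connected after every pair of crashes.

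*Keywords:* distributed traffic control, fault tolerance, polygon dissection, valuations

## 1. Introduction

Conveyor grids and tightly coupled vehicle formations move all the objects in a region at once. Johnson and Mitra [1] model such systems by partitioning a polygonal *environment* into *cells*, each of which translates all of its *entities* together. They give a distributed protocol that routes entities around crashed cells. Before the protocol can be deployed, the environment must be partitioned into cells that satisfy two geometric assumptions. The first lets a cell drive its entities to any one of its sides. The second ensures that the entities leaving one cell fit into the next.

In this paper, we study whether suitable partitions exist. The discussion in [1, Section 7] states that every non-obtuse triangulation satisfies both assumptions, which would make every environment usable. That statement is incorrect. We show that for almost every polygon with at least four sides, no triangulation of any kind satisfies them.

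This leaves room for a weaker requirement. As noted in [1, Section 4.1], a side that violates the second assumption can still be crossed in one direction. A partition therefore defines a directed graph of feasible transfers. Call the partition *$f$-tolerant* if this graph is strongly connected and remains so after any $f$ or fewer cells crash. Our question is the following.

> Which environments have an $f$-tolerant partition, and how many non-triangular cells does it take?

For almost every polygon with at least four sides, the answer is exactly one parallelogram when $f=0$, exactly two when $f=1$, and no partition when $f\ge2$ (Theorem 4). The two constructions work for every simple polygon. The proofs rely on three mechanisms.

(a) Between triangles, a transfer is feasible exactly when the inradius does not decrease. Traffic can therefore circulate only among triangles of equal inradius.

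(b) An additive invariant, built from a non-Archimedean absolute value, forces algebraic relations between the sides of a polygon and the inradii in any dissection of it.

(c) A thin parallelogram can accept entities from a triangle of large inradius and release them into one of small inradius. One such *pump* closes all the routes into cycles.

**Contributions over Previous Work.**

(A) We determine the dimension of the set of $n$-gons that can be dissected into triangles with at most $k$ different inradii. It is $n+k+2$ for $1\le k\le n-2$ (Theorem 3). Thus, for almost every polygon, no dissection uses fewer inradii than a triangulation by diagonals. The closest earlier results that we know concern equal areas [2, 3], and they do not constrain inradii.

(B) We construct $0$-tolerant and $1$-tolerant partitions of every simple polygon (Theorem 1).

(C) We show that satisfying the second assumption on *every* common side takes at least $n-3$ parallelograms for almost every $n$-gon (Corollary 9). We do not determine whether some number of parallelograms always suffices for this stronger requirement.

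**Paper Organization.** Section 2 gives the model, and Section 3 gives the partitioning algorithm. Section 4 proves its correctness and then the lower bounds. Section 5 contains examples. Sections 6, 7, and 8 cover related work, limitations, and conclusions.

## 2. Physical System Model

We recall the geometric part of the model of [1].

**Partitioning.** The environment $E$ is a simple polygon with $n$ vertices, which we also regard as a point of $\mathbb R^{2n}$. "Almost every" refers to Lebesgue measure, and "dimension" means Hausdorff dimension. A *dissection* of $E$ is a finite set of closed convex polygons with disjoint interiors and union $E$. It is a *partition* if any two of its cells that meet do so in a point or in a full side of both. Cells with a common side are *neighbors*. A *triangulation* is a partition into triangles, with new vertices allowed anywhere.

**Entities and Inner Sides.** Entities are discs of radius $l$, and every cell must contain a disc of radius larger than $l$. Shifting each side of a cell inward by $l$ gives a smaller polygon, in which the centers of the entities lie. Its side corresponding to a side $s$ of the cell is the *inner side* at $s$.

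**Geometric Assumptions.** The two assumptions of [1] are as follows.

**Assumption 1 (Projection Property).** For every side $s$ of every cell, motion in some fixed direction carries each point of the cell to $s$ within the cell.

**Assumption 2 (Transfer Feasibility).** At every common side of two cells, the two inner sides have the same length.

The first assumption determines the shapes of the cells.

**Lemma 1.** *A cell satisfies Assumption 1 if and only if it is a triangle or a parallelogram.*

*Proof.* If motion in direction $u$ carries every point to $s$, then the cell lies in the half-strip $s-\mathbb R_{\ge0}u$. So the two angles at $s$ sum to at most $\pi$. Adding this over all $m$ sides gives $2(m-2)\pi\le m\pi$, that is, $m\le4$. If $m=4$, all pairs of consecutive angles are supplementary, and the cell is a parallelogram. Conversely, in a triangle or parallelogram, move parallel to a side adjacent to $s$. ∎

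From now on, all dissections and partitions consist of triangles and parallelograms. Assumption 2 is imposed only where stated.

**Transfer Graph.** The transfer from cell $i$ to a neighbor $j$ is *feasible* if, at their common side, the inner side of $i$ is no longer than that of $j$. The *transfer graph* has the cells as vertices and the feasible transfers as arcs. A common side is *two-way* if both transfers are feasible, and *one-way* otherwise. Assumption 2 says that every common side is two-way. A partition is *$f$-tolerant* if deleting any set of at most $f$ cells leaves a strongly connected graph.

If cell $i$ has angles $\alpha,\beta$ at the ends of side $s$, define its *gauge* at $s$ by
$$g_i(s)=\frac{|s|}{\cot(\alpha/2)+\cot(\beta/2)}.$$

**Lemma 2.** *The transfer from $i$ to $j$ across $s$ is feasible if and only if $g_i(s)\le g_j(s)$. The gauge of a triangle at each side is its inradius. The gauge of a parallelogram with angle $\theta$ at a side $s$ is $\frac12|s|\sin\theta$.*

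*Proof.* The inner side has length $|s|-l(\cot\frac\alpha2+\cot\frac\beta2)=|s|(1-l/g_i(s))$, which increases with the gauge. An incircle of radius $r$ divides $s$ into parts of lengths $r\cot\frac\alpha2$ and $r\cot\frac\beta2$. For a parallelogram, use $\cot\frac\theta2+\tan\frac\theta2=2/\sin\theta$. ∎

The transfer graph thus does not depend on $l$. We construct the partition first, and then take the entities small enough for its cells.

## 3. Partitioning Algorithm

The algorithm uses three subroutines, *Fan*, *Pump*, and *Scaffold*, which are combined by *Assemble*.

**Fan.** A *fan* in a triangle $AUV$ is obtained by subdividing the base $UV$ and joining the subdivision points to the apex $A$. The sides $AU$ and $AV$ remain whole. Let $h$ be the height over $UV$, let $\beta,\gamma$ be the angles at $U,V$, and put
$$W=-\log\Big(\tan\frac\beta2\tan\frac\gamma2\Big)>0,\qquad w(r)=-\log\Big(1-\frac{2r}h\Big)\quad(0\le r<h/2).$$
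The next lemma is the classical identity behind the equal incircles theorem [4].

**Lemma 3.** *A fan with successive inradii $r_1,\dots,r_N\in(0,h/2)$ exists if and only if $\sum_i w(r_i)=W$.*

*Proof.* Let $t=\tan\frac\beta2$ and $t'=\tan\frac\gamma2$, and let $r$ be the inradius of $AUV$. Then
$$r\,\frac{t+t'}{tt'}=|UV|=h(\cot\beta+\cot\gamma)=h\,\frac{(t+t')(1-tt')}{2tt'},$$
so $w(r)=W$.

For $Z\in UV$, let $\varphi(Z)$ be the angle between $A-Z$ and $V-U$, and let $\sigma(Z)=\log\tan(\varphi(Z)/2)$. This function is continuous and strictly increasing along $UV$, and $\sigma(V)-\sigma(U)=W$. By the computation above, a subtriangle $AZZ'$ with inradius $r'$ satisfies $w(r')=\sigma(Z')-\sigma(Z)$. Both directions follow. ∎

We use two kinds of fans.

**Corollary 4.** *Fix a triangle with a chosen base.*

*(a) For every $N\ge1$ there is a **level fan** of $N$ cells, all of inradius $\frac h2(1-e^{-W/N})$.*

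*(b) If $y>0$ is sufficiently small and $0<x\le y/2$, there is a **ramp**: a fan whose inradii are nondecreasing, from $x$ at a prescribed end to $y$ at the other.*

*Proof.* Part (a) is immediate. For (b), assume $3w(y)\le W$. Since $w$ is increasing and convex with $w(0)=0$, we have $2w(x)\le w(y)$. Put $W'=W-w(x)-w(y)$ and $M=\lfloor W'/w(x)\rfloor\ge1$. Then $w(x)\le W'/M<2w(x)\le w(y)$. So $W'/M=w(z)$ for some $z\in[x,y]$. Use the inradii $x,z,\dots,z,y$, with $M$ copies of $z$. ∎

**Pump.** This subroutine lets traffic return from a large inradius $y$ to a small inradius $x$.

**Lemma 5.** *Fix a triangle $AUV$. Let $y>0$ be sufficiently small, and let $x>0$ be sufficiently small in terms of $y$. Then $AUV$ has a partition with exactly one parallelogram such that:*

*(a) $AU$ and $AV$ are sides of triangular cells of inradii $y$ and $x$, respectively, and every other triangular cell has a side on $UV$;*

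*(b) the transfer graph is strongly connected, and the parallelogram has at least two in-neighbors and two out-neighbors.*

*Proof.* Let $A,U,V$ be in counterclockwise order, with angles $\alpha$ at $A$ and $\beta$ at $U$. Fix $0<\theta<\min(\alpha,\pi/2)$ so small that
$$\sin\theta<\min\{\sin(\alpha-\theta),\ \sin(\beta+\theta)\}.\tag{1}$$
Let $d$ be the unit vector that points from $A$ into the triangle at angle $\theta$ to $AU$.

Let $Y_0\in UV$ be the point for which $AUY_0$ has inradius $y$. As $y\to0$, we have $Y_0\to U$. So for small $y$,
$$\theta_0:=\theta-\angle UAY_0>0\qquad\text{and}\qquad g_0:=\tfrac12|AY_0|\sin\theta_0>y.$$
Fix such a $y$. Then fix $N$ so large that the level fan of $N$ cells in $AY_0V$, with apex $A$, has inradius $r_0<g_0$.

For small $\delta>0$, let $Y$ be the interior point for which $\angle AUY=\beta-\delta$ and $AUY$ has inradius $y$. It is determined by
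$$\cot\frac{\angle UAY}{2}+\cot\frac{\beta-\delta}2=\frac{|AU|}y,$$
so it depends continuously on $\delta$ and tends to $Y_0$ as $\delta\to0$. Let $Y'=Y+\tau d$ lie on $UV$, and put $X=A+\tau d$. Then $\tau>0$ and $\tau\to0$. Consider the five polygons
$$T=AUY,\qquad S=UY'Y,\qquad \Pi=AYY'X,\qquad S'=AXV,\qquad XY'V.$$
For small $\delta$ they are all oriented counterclockwise, and their oriented boundaries add up to that of $AUV$. Hence they dissect $AUV$, and they meet along whole sides. The cell $\Pi$ is a parallelogram. Fill $XY'V$ with the level fan of $N$ cells with apex $X$.

As $\delta\to0$, the gauges are as follows. For $S$ and $S'$ we use the fact that the inradius is twice the area divided by the perimeter.

| Cell | Gauge |
|---|---|
| $\Pi$, at the short sides $YY'$ and $AX$ | less than $\frac\tau2\sin\theta$ |
| $S$ | $\frac\tau2(\sin(\beta+\theta)+o(1))$ |
| $S'$ | $\frac\tau2(\sin(\alpha-\theta)+o(1))$ |
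| $T$ | $y$ |
| each cell of the fan | $r_0+o(1)$ |
| $\Pi$, at the long sides $AY$ and $XY'$ | $g_0+o(1)$ |

By (1) and Lemma 2, for all small $\delta$ the transfer graph contains the two cycles
$$\Pi\xrightarrow{YY'}S\xrightarrow{UY}T\xrightarrow{AY}\Pi,\qquad \Pi\xrightarrow{AX}S'\xrightarrow{XV}(\text{fan})\xrightarrow{XY'}\Pi.$$
These cycles cover all the cells, which proves (b). The inradius of $S'$ is positive and continuous in $\delta$, and it tends to $0$. It therefore takes every sufficiently small value $x$, which gives (a). ∎

**Scaffold.** We use the theorem that every planar straight-line graph has a conforming acute triangulation, meaning one whose edges and vertices cover the graph [5, Theorem 1.1 and the paragraph following it].

**Lemma 6.** *$E$ has an acute triangulation whose neighbor graph is 2-connected.*

*Proof.* Apply the cited theorem to the boundary of $E$, together with a short segment entering $E$ at each vertex. Keep the triangles inside $E$. None of them has two sides on the boundary, because every angle of $E$ has been split.

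Now divide each triangle into four similar ones by joining the midpoints of its sides. Every interior edge of the result has an endpoint that is the midpoint of an old interior edge, and so lies in the interior of $E$. The triangles around that endpoint form a cycle. Hence the neighbor graph, which is connected, has no bridge. A cut vertex in a bridgeless graph has degree at least four, whereas all degrees here are at most three. ∎

Each triangle of this *scaffold* has at least two neighbors, and so at most one boundary side. Choose a triangle $t_1$ that has a boundary side, and a neighbor $t_m$ of it, where $m$ is the number of triangles. By the $st$-numbering theorem for 2-connected graphs [6], the triangles can be listed as $t_1,\dots,t_m$ so that each $t_i$ with $1<i<m$ has both an earlier and a later neighbor.

The circumcenter $O_i$ lies in the interior of $t_i$. Join it to the three vertices of $t_i$ by *spokes*. The spokes cut $E$ into pieces of two types.

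- An edge $pq$ shared by $t_i$ and $t_j$ gives a *road*, the kite $pO_iqO_j$. Its *axis* is $O_iO_j$.
- A boundary edge $pq$ of $t_i$ gives a *spur*, the isosceles triangle $pO_iq$. Its *axis* joins $O_i$ to the midpoint of $pq$.

Each piece consists of two mirror-image triangles, with apexes $p$ and $q$ and with the axis as their common base. A *ladder* over a segment of the axis is a fan with apex $p$ over that segment, together with its mirror image. A *rung* is a cell of a ladder together with its mirror image. The two cells of a rung share a two-way side.

**Assemble.** Let $f\in\{0,1\}$, and let $R$ be the road between $t_m$ and $t_1$. Choose positive numbers
$$y,\ \rho_m,\ \rho_{m-1},\ \dots,\ \rho_1,\ x$$
in this order, each at most half of the preceding one. Take $y$ small enough for all the uses of Corollary 4(b) and Lemma 5 below. Take $\rho_1$ and $x$ small enough, in terms of $y$, for Lemma 5. If $t_i$ has a spur, let $\rho_i$ be the inradius of a level fan over its axis. These requirements are compatible, because level fans have arbitrarily small inradii.

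Fill every road other than $R$, say between $t_i$ and $t_j$ with $i<j$, with a ladder that ramps from $\rho_i$ at $O_i$ to $\rho_j$ at $O_j$. Fill the spur of each $t_i$ with $i>1$, if there is one, with a level ladder of inradius $\rho_i$. Fill the remaining two pieces as follows.

*Case $f=0$.* Fill $R$ with a ladder that ramps from $\rho_m$ at $O_m$ to $y$ at $O_1$. Fill the spur of $t_1$ with a pump with apex $O_1$. Give the pump inradius $y$ at the spoke it shares with $R$, and inradius $\rho_1$ at its other spoke.

*Case $f=1$.* Fill the spur of $t_1$ with a level ladder of inradius $\rho_1$. Trisect the axis of $R$ at $U$ and $V$, in the order $O_m,U,V,O_1$. Over $O_mU$ put a ladder that ramps from $\rho_m$ to $y$. Over $VO_1$ put a ladder that ramps from $x$ to $\rho_1$. Over $UV$ put a pump from $y$ to $x$ in one half of $R$, and its mirror image in the other half.

No fan or pump subdivides the two sides at its apex, and the subdivisions of each axis agree by symmetry. The output is therefore a partition, and it has exactly $f+1$ parallelograms.

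## 4. Analysis of Transfer Feasibility

We first show that the algorithm is correct. We then develop the obstruction that makes its output optimal.

### 4.1. Tolerance of the Constructed Partitions

**Theorem 1.** *For $f\in\{0,1\}$, every simple polygon has an $f$-tolerant partition with exactly $f+1$ parallelograms.*

*Proof.* Take the output of *Assemble*. Let the *junction* $J_i$ consist of the six cells with vertex $O_i$. They all have inradius $\rho_i$, so they form a two-way cycle. The one exception is $J_1$ when $f=0$, which we define to be the rung at $O_1$ of the road other than $R$.

A *station* is a junction, or a rung not contained in a junction. Each station is strongly connected, and it stays nonempty and strongly connected after one cell is deleted. Consecutive stations along a ladder are joined by two vertex-disjoint arcs in each direction in which the inradius does not decrease. Call such a pair of arcs a *link*.

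Let $H$ be the rung next to the side of the pump that has inradius $y$, and let $L$ be the rung next to its other side at the apex. Consider the graph on the stations formed by the links and one extra arc $H\to L$. This graph is strongly connected, for the following reasons.

- By the numbering of the scaffold, $J_1$ reaches every junction, and every junction reaches $J_m$.
- Each station on a road other than $R$ lies on a path from one junction to another.
- Each station on a spur is connected to its junction in both directions.
- A path from $J_m$ through $H$ and $L$ to $J_1$ visits all the stations on $R$.

If $f=0$, the pump is strongly connected and has two-way sides with both $H$ and $L$. So the whole transfer graph is strongly connected.

If $f=1$, delete at most one cell. Every link keeps at least one arc. Each pump, together with its neighbors in $H$ and $L$, forms a set of cells, and these two sets are disjoint. One of them is intact and realizes the arc $H\to L$. Hence its pump and all surviving cells of stations lie in one strong component $C$.

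Consider the other pump. If it is intact, then it is strongly connected and shares a two-way side with its mirror image, so it lies in $C$. Otherwise it contains the deleted cell. By Lemma 5(a), each of its surviving triangles shares a two-way side with $H$, with $L$, or with the intact pump, and so lies in $C$. If its parallelogram survives, then by Lemma 5(b) it keeps an in-neighbor and an out-neighbor, and it too lies in $C$. ∎

### 4.2. An Algebraic Obstruction

Represent each direction by a vector $u=(1,\mu)$, where $\mu$ is the slope, or by $u=(0,1)$. Orient the boundary of $E$ counterclockwise, and let $H_u(E)$ be the sum of the side vectors parallel to $u$. These sums are the invariants of Hadwiger and Glur [7]. The next theorem shows that the slopes and the inradii determine them up to countably many possibilities.

**Theorem 2.** *Let $E$ be dissected into triangles and parallelograms. Let $F\subset\mathbb R$ be the field generated by the inradii of the triangles and the slopes of the non-vertical sides of $E$. Then the coordinates of every $H_u(E)$ are algebraic over $F$.*

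*Proof.* Suppose that a coordinate $z$ of $H_u(E)$ is transcendental over $F$. Then $u$ is the direction of a side, so $u\in F^2$.

Extend $\{z\}$ to a transcendence basis of $\mathbb R$ over $F$, and let $F'$ be generated over $F$ by the other basis elements. On $F'(z)$, define the absolute value $\nu(p/q)=2^{\deg p-\deg q}$. It extends to the algebraic extension $\mathbb R$ [8, Chapter XII]. Thus $\nu$ is multiplicative, $\nu(a+b)\le\max(\nu(a),\nu(b))$, $\nu=1$ on $F\setminus\{0\}$, and $\nu(z)>1$.

For a vector $e=(e_x,e_y)$, put $\nu(e)=\max(\nu(e_x),\nu(e_y))$. The Euclidean length satisfies $|e|^2=e_x^2+e_y^2$, so
$$\nu(|e|)\le\nu(e).\tag{2}$$
For nonzero vectors, write $e\sim e'$ if $\nu(\det(e,e'))<\nu(e)\nu(e')$. This says that, after both vectors are scaled to have $\nu=1$, their images over the residue field of $\nu$ are proportional. So $\sim$ is an equivalence relation, and parallel vectors are equivalent.

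Let $B$ be the additive group $\{e:\nu(e)\le1\}$. Define $\Phi:\mathbb R^2\to\mathbb R^2/B$ by
$$\Phi(e)=\begin{cases}e+B&\text{if }e\ne0\text{ and }e\sim u,\\0&\text{otherwise.}\end{cases}$$
For a polygon, let $\Phi$ be the sum of its values on the counterclockwise side vectors.

The map $\Phi$ is additive on each line through the origin. Hence subdividing a side does not change the sum, and oppositely oriented segments cancel. It follows that $\Phi(E)$ is the sum of $\Phi$ over the cells. Each parallelogram contributes zero.

We claim that each triangle also contributes zero. Let its side vectors be $e_1,e_2,e_3$ and its inradius be $r$. Since $e_1+e_2+e_3=0$, the largest value of $\nu(e_i)$ occurs at least twice, say $\nu(e_1)=\nu(e_2)=\Lambda\ge\nu(e_3)$. For $i\ne j$, the formula for twice the area gives
$$\pm\det(e_i,e_j)=r\,(|e_1|+|e_2|+|e_3|).$$
As $\nu(r)=1$, inequality (2) yields
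$$\nu(\det(e_i,e_j))\le\Lambda.\tag{3}$$
There are three cases.

(i) If $\Lambda\le1$, then all three vectors lie in $B$, and the sum is zero.

(ii) If $\nu(e_3)>1$, then (3) gives $e_1\sim e_2\sim e_3$. Either all three terms vanish, or their sum is $e_1+e_2+e_3+B=0$.

(iii) If $\nu(e_3)\le1<\Lambda$, then $\Phi(e_3)=0$, and (3) gives $e_1\sim e_2$. Either both remaining terms vanish, or their sum is $-e_3+B=0$.

This proves the claim, so $\Phi(E)=0$.

On the other hand, let $u'\ne u$ be the direction of another side of $E$. Then $\det(u,u')$ is a nonzero element of $F$, and $\nu(u)=\nu(u')=1$. So $u'\not\sim u$. Therefore $\Phi(E)=H_u(E)+B$, which is nonzero because $\nu(z)>1$. This is a contradiction. ∎

### 4.3. Environments with Few Inradii

Let $\kappa(E)$ be the least number of distinct inradii among the triangles of a dissection of $E$. Any number of parallelograms may be used. A triangulation by diagonals shows that $\kappa(E)\le n-2$.

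**Theorem 3.** *Let $1\le k\le n-2$.*

*(a) The $n$-gons with $\kappa\le k$ form a set of dimension at most $n+k+2$. Almost every $n$-gon has $\kappa=n-2$.*

*(b) In every nonempty open set of convex $n$-gons, those that have a triangulation with at most $k$ distinct inradii form a set of dimension exactly $n+k+2$.*

*Proof.* For (a), take a dissection with $\kappa(E)$ inradii, and suppose that the sides of $E$ have $D$ distinct directions. The field $F$ of Theorem 2 has transcendence degree at most $\kappa(E)+D$ over $\mathbb Q$.

Write the side vectors as $\lambda_iu_i$, with $u_i$ normalized as in Subsection 4.2. For each direction, the sum of the corresponding $\lambda_i$ is algebraic over $F$. Adjoin to $F$ all but one $\lambda_i$ from each direction, which is $n-D$ numbers, and also the two coordinates of one vertex. All vertex coordinates are algebraic over the resulting field. They therefore generate a field of transcendence degree at most
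$$(\kappa(E)+D)+(n-D)+2=n+\kappa(E)+2.\tag{4}$$

If $\kappa(E)\le k$, then $E$ lies on an algebraic variety defined over $\mathbb Q$ of dimension at most $n+k+2$. There are countably many such varieties, which proves the dimension bound. For almost every $E$, the $2n$ coordinates are algebraically independent, and then (4) gives $\kappa(E)\ge n-2$.

For (b), only the lower bound remains. Cut a convex polygon $p_0\cdots p_{n-1}$ in the given open set into the triangles $\Delta_j=p_0p_jp_{j+1}$, for $1\le j\le n-2$. The lengths $a_j=|p_jp_{j+1}|$ and $b_j=|p_0p_j|$, together with three parameters for rigid motions, are smooth local coordinates on $\mathbb R^{2n}$.

Let $h_j,W_j,w_j$ be the quantities of Lemma 3 for $\Delta_j$ with apex $p_0$. This triangle has a level fan of $N_j$ cells of inradius $r$ exactly when
$$G_j:=\frac{rW_j}{w_j(r)}=N_jr.\tag{5}$$
The function $G_j(a_j,b_j,b_{j+1},r)$ extends analytically to $r=0$. There it equals
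$$\frac{h_jW_j}2=\frac{\operatorname{area}(\Delta_j)}{a_j}\,\log\frac{b_j+b_{j+1}+a_j}{b_j+b_{j+1}-a_j}.$$
For fixed $b_j$ and $b_{j+1}$, this expression is positive and tends to $0$ with the angle at $p_0$. So it is not constant in $a_j$. After a small change of the $a_j$, we may assume that $\partial G_j/\partial a_j\ne0$ at $r=0$ for every $j$.

By the inverse function theorem, the $G_j$ can then replace the $a_j$ as local coordinates on the $(2n+1)$-dimensional space of pairs $(E,r)$, near our polygon and $r=0$. Fix a small $r_*>0$. Choose positive integers $N_j$ so that $N_jr_*$ is within $r_*$ of the value of $G_j$ at the center of this coordinate neighborhood.

Impose (5) for $1\le j\le n-1-k$. In the new coordinates these are independent linear equations. They define a nonempty manifold of pairs with $r>0$, of dimension
$$2n+1-(n-1-k)=n+k+2.$$
On this manifold, $r$ is a smooth function of $E$ by Corollary 4(a). So its projection to $\mathbb R^{2n}$ has the same dimension.

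For each polygon in the projection, put level fans of inradius $r$ in the first $n-1-k$ triangles, and leave the other $k-1$ triangles whole. This is a triangulation with at most $k$ inradii. ∎

By Lemma 2, a triangulation is $0$-tolerant if and only if its inradii are all equal, and this holds if and only if it satisfies Assumption 2. The case $k=1$ shows that the $n$-gons with such a triangulation form a set of dimension exactly $n+3$. This set is dense among convex $n$-gons, but it has measure zero when $n\ge4$.

### 4.4. The Optimal Number of Parallelograms

The final theorem uses two lemmas. The first shows that the parallelograms must outnumber the crashes.

**Lemma 7.** *If $\kappa(E)\ge2$, then every $f$-tolerant partition of $E$ has at least $f+1$ parallelograms.*

*Proof.* Otherwise, delete all the parallelograms. The remaining graph is strongly connected, and the inradius does not decrease along its arcs. So all triangles have the same inradius, and $\kappa(E)\le1$. ∎

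The second lemma limits the tolerance of any partition. Its proof is the depth-order argument of Guibas and Yao [9].

**Lemma 8.** *Every partition has a cell with at most two neighbors. Hence no partition with four or more cells is 2-tolerant.*

*Proof.* Rotate the plane so that no side is vertical. The interior of each cell projects onto an open horizontal interval. If two such intervals overlap, then by convexity one cell lies above the other throughout the overlap.

Call a cell *exposed* if no cell lies above it immediately to the right of its left end. The top cell among those that start farthest left is exposed. Let $c$ be an exposed cell whose left end is farthest right.

Suppose that some cells lie above $c$. Since $c$ is exposed, they all start strictly to the right of the left end of $c$. Among those that start first, the top one is exposed, which contradicts the choice of $c$. So $c$ has no neighbor across any upper side. A triangle has at least one upper side and a parallelogram has two, so $c$ has at most two neighbors. Deleting them isolates $c$. ∎

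**Theorem 4.** *Let $\kappa(E)\ge2$. This holds for all $n$-gons outside a set of dimension $n+3$, and hence for almost all of them when $n\ge4$. Then the least number of parallelograms in an $f$-tolerant partition of $E$ is one for $f=0$ and two for $f=1$. For $f\ge2$, there is no $f$-tolerant partition.*

*Proof.* The dimension is given by Theorem 3. The cases $f=0$ and $f=1$ follow from Theorem 1 and Lemma 7. A 2-tolerant partition would have at least two triangles and, by Lemma 7, at least three parallelograms. This contradicts Lemma 8. ∎

Finally, one-way sides cannot be removed without adding parallelograms.

**Corollary 9.** *A partition of $E$ with $q$ parallelograms and $o$ one-way sides satisfies $q+o\ge\kappa(E)-1$. In particular, for almost every $n$-gon, every partition satisfying Assumptions 1 and 2 has at least $n-3$ parallelograms.*

*Proof.* List the cells so that each one after the first shares a chosen side with an earlier one, and count the distinct gauges as they appear. The gauge of a new cell at its chosen side has appeared before, unless that side is one-way. A triangle has no other gauge, and a parallelogram has at most one other. So there are at most $1+o+q$ distinct gauges, and they include all the inradii. Now apply Theorem 3(a). ∎

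**Summary of Results.** We showed that $f+1$ parallelograms give an $f$-tolerant partition of every simple polygon when $f\le1$. With fewer parallelograms, all triangles must have the same inradius, which confines the polygon to a set of codimension $n-3$. Outside that set, the construction is optimal both in the number of parallelograms and in the number of crashes tolerated.

## 5. Examples

**A non-obtuse triangulation that violates Assumption 2.** Cut the right triangle with sides $3,4,5$ along the altitude to its hypotenuse. The two right triangles have inradii $3/5$ and $4/5$, so their common side is one-way.

**An environment with no 0-tolerant triangulation.** Let $E$ have vertices
$$(0,0),\quad(\pi,0),\quad(\pi,4-\pi),\quad(2,2).$$
This is an isosceles right triangle with one corner cut off. Its sides have four different directions: horizontal, vertical, and slopes $\pm1$. Suppose $\kappa(E)\le1$, and rescale so that all triangles in the dissection have inradius $1$. Then $F=\mathbb Q$, so by Theorem 2 every rescaled side vector is algebraic. But the horizontal components of the first and last sides have ratio $-\pi/2$. Hence $\kappa(E)=2$, and Theorem 4 applies.

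**A pump with eight cells.** Take
$$A=(0,36),\quad U=(0,0),\quad V=(36,0),\quad Y=(3,3),\quad Y'=(4,0),\quad X=(1,33),$$
and $N=4$. To two decimal places, the gauges along the two cycles of Lemma 5 are
$$0.36<1.05<1.47<3.79\qquad\text{and}\qquad0.36<0.70<3.10<3.79.$$
The parallelogram receives entities at gauge $3.79$ and releases them at gauge $0.36$.

## 6. Related Work

Cellular flows were introduced on square grids [10] and extended to convex partitions in [1]. The safety and progress theorems of [1] take the geometric assumptions as hypotheses. Our results concern when those hypotheses can be met.

The use of valuations in dissection problems is due to Monsky [2], who proved that a square cannot be cut into an odd number of triangles of equal area. The closest precedent for Theorem 2 is the work of Kasimatis and Stein [3]. They showed that a trapezoid whose parallel sides have a transcendental ratio has no dissection into triangles of equal area. More recently, Frolov [11] proved finiteness and algebraicity theorems for triangulations with prescribed areas. Rudenko [12] and Krachun [13] applied valuations to Stein's conjecture on polygons whose sides cancel in pairs. All of these results constrain areas, which in our problem may differ from cell to cell. Our proof instead uses the formula $2\cdot\text{area}=r\cdot\text{perimeter}$ to show that every triangle is thin with respect to $\nu$. It then modifies the Hadwiger–Glur invariants [7] so that they vanish on thin triangles. Triangulations with equal diameters are studied by Bezdek and Bisztriczky [14].

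Fans with congruent incircles are classical [4]. Our construction also relies on conforming acute triangulations [5] and on $st$-numberings [6]. The roads are the usual kites between a Delaunay triangulation and its Voronoi diagram. Related quadrilateral meshes appear in [15].

## 7. Discussion

**Cell Size and Routing.** The algorithm produces many thin cells, and we have not optimized their number or their size. Theorem 1 therefore applies to entities that are small relative to the environment. It is also a statement about the transfer graph only. A protocol running on these partitions must route along feasible arcs, and we have not analyzed such a protocol.

**Approximate Feasibility.** The obstruction in Theorem 2 depends on exact equality. In Corollary 4(a), the inradii tend to $0$ and the ratio of consecutive values tends to $1$. Filling all roads and spurs with level ladders therefore gives, for every polygon and every $\varepsilon>0$, a triangulation whose inradii agree within a factor $1+\varepsilon$. A transfer rule that tolerates a small mismatch could use such triangulations, but it would need its own safety proof.

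**Two-Way Partitions with Many Parallelograms.** Corollary 9 gives a lower bound under Assumption 2, but it does not exclude partitions with more parallelograms. Our invariant cannot settle this, since it vanishes on every parallelogram. We conjecture that for $n\ge4$, almost no $n$-gon has a partition satisfying both assumptions.

## 8. Conclusion

For almost every polygon with at least four sides, no triangulation lets every cell deliver to every other cell, because the polygon cannot be cut into triangles with congruent incircles. For sufficiently small entities, one parallelogram and some one-way sides restore connectivity in every simple polygon, and a second parallelogram protects it against one crash. It remains to determine how large the entities can be in a given environment.

## References

[1] T. T. Johnson, S. Mitra, Safe and stabilizing distributed multi-path cellular flows, arXiv:1209.2058 (2012). Journal version: *Theoret. Comput. Sci.* 579 (2015). Statements and section numbers cited here refer to the arXiv version.

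[2] P. Monsky, On dividing a square into triangles, *Amer. Math. Monthly* 77 (1970) 161–164.

[3] E. A. Kasimatis, S. K. Stein, Equidissections of polygons, *Discrete Math.* 85 (1990) 281–294.

[4] D. Wells, *The Penguin Dictionary of Curious and Interesting Geometry*, Penguin, 1991, p. 67.

[5] C. J. Bishop, Nonobtuse triangulations of PSLGs, *Discrete Comput. Geom.* 56 (2016) 43–92; arXiv:2007.10041.

[6] A. Lempel, S. Even, I. Cederbaum, An algorithm for planarity testing of graphs, in: *Theory of Graphs (Rome, 1966)*, Gordon and Breach, 1967, 215–232.

[7] H. Hadwiger, P. Glur, Zerlegungsgleichheit ebener Polygone, *Elem. Math.* 6 (1951) 97–106.

[8] S. Lang, *Algebra*, revised 3rd ed., Springer, 2002.

[9] L. J. Guibas, F. F. Yao, On translating a set of rectangles, in: *Proc. 12th ACM STOC*, 1980, 154–160.

[10] T. T. Johnson, S. Mitra, K. Manamcheri, Safe and stabilizing distributed cellular flows, in: *Proc. 30th IEEE ICDCS*, 2010.

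[11] I. Frolov, On triangulations with fixed areas, arXiv:2311.05775.

[12] D. Rudenko, On equidissection of balanced polygons, *J. Math. Sci.* 190 (2013) 486–495.

[13] D. Krachun, A proof of Stein's equidissection conjecture, arXiv:2611.20240.

[14] A. Bezdek, T. Bisztriczky, Finding equal-diameter triangulations in a polygon, *Beitr. Algebra Geom.* 56 (2015) 541–549.

[15] M. Bern, D. Eppstein, Quadrilateral meshing by circle packing, *Internat. J. Comput. Geom. Appl.* 10 (2000) 347–360.
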